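# Minimax Prediction Against the Best Sequence of Nonexpansive Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasini and Pelckmans bounded the cumulative squared prediction error of the Kalman filter in terms of the loss $V_T$ of a comparator and its drift $W_T$ from one known model. They asked for bounds relative to the best *sequence* of models. We determine, up to universal constants, how good such bounds can be when the models are unknown $n\times n$ matrices of spectral norm at most one, $n\ge4$, and the output matrix is fixed with Frobenius norm at most one. Let $D_T$ be the squared variation of the models times the largest squared norm of the state. For $0<\epsilon\le1$, a loss of at most $(1+\epsilon)V_T+c_2W_T+c_3D_T$ can be guaranteed for all horizons and observations if and only if $c_2\gtrsim n\Lambda^2$ and $c_3\gtrsim n^3\Lambda^4$, where $\Lambda=\epsilon^{-1}\log(3/\epsilon)$. We also find the minimax regret for given budgets, including its logarithmic factors.

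## I. Introduction

The Kalman filter (KF) is usually justified by a stochastic model of the data [2], but it also has guarantees that hold on every sequence. Hassibi and Kailath [3] bounded its $H_\infty$ norm. Yasini and Pelckmans [1] placed it in the framework of online learning and obtained a bound of the form
$$L_T\le \bar r\,V_T+\bar r\|x_0\|^2+O\big(\sqrt{W_T(W_T+V_T)}\big),\qquad \bar r>1. \tag{1}$$
Here $L_T$ is the loss of the filter, $V_T$ is the loss of any comparator sequence $\{x_t\}$, and $W_T$ is its squared deviation from a fixed model that is given to the filter. They posed the open problem of replacing this model by the best sequence of time-varying models.

Several lines of work bear on this problem. For regression with identity dynamics, regret of order $T^{2/3}W_T^{1/3}$ is attainable [4]. Hall and Willett [5] compete with sequences that switch a limited number of times among finitely many nonexpansive models, for Lipschitz losses on a bounded domain. Prediction for one unknown, time-invariant system is studied in [6]–[10], under stochastic or boundedness assumptions. Least squares with forgetting has tracking guarantees in terms of the variation of regression coefficients [11], [12]. These results use different benchmarks and depend on the horizon. None of them determines the cost of following a changing transition matrix through a hidden state.

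In this note we determine that cost for nonexpansive models. Our predictor is given neither the transition matrices nor the output matrix, and it needs no bound on the observations. Its guarantee has no additive constant and does not depend on the horizon. For state dimension $n\ge4$, we construct examples showing that the drift and variation coefficients are optimal up to universal constants.

Subsection A states the problem and the algorithm, and Subsection B discusses related methods. Section II proves the upper bound and Section III the lower bound. Section IV compares the results with the known-model setting, and Section V concludes.

### A. Problem Formulation

In trial $t=0,1,\dots$ the player announces $\hat y_t\in\mathbb R^p$ and then observes $y_t\in\mathbb R^p$. Its total loss is $L_T=\sum_{t<T}\|y_t-\hat y_t\|^2$. The output weighting used in [1] can be absorbed into $y_t$.

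A *comparator* consists of states $x_t\in\mathbb R^n$, models $A_t\in\mathbb R^{n\times n}$ with spectral norm $\|A_t\|\le1$, and one matrix $C\in\mathbb R^{p\times n}$ with $\|C\|_F\le1$. All of these may be chosen in hindsight. With $x_{-1}=0$, define
$$V_T=\sum_{t=0}^{T-1}\|y_t-Cx_t\|^2,\qquad W_T=\sum_{t=0}^{T-1}\|x_t-A_tx_{t-1}\|^2,$$
$$D_T=\max_{t<T}\|x_t\|^2\cdot\sum_{t=1}^{T-1}\|A_t-A_{t-1}\|^2 .$$
Thus $W_T$ includes the initial cost $\|x_0\|^2$. We ask for which nonnegative constants a player can guarantee
$$L_T\le(1+\epsilon)V_T+c_2W_T+c_3D_T+c_4 \tag{2}$$
for all horizons, observations and comparators. We also study the minimax regret
$$\mathcal R(v,w,d)=\inf_{\text{player}}\ \sup\{L_T-V_T:\ V_T\le v,\ W_T\le w,\ D_T\le d\},$$
where the supremum is again over horizons, observations and comparators. The player may depend on $n,v,w,d$. The symbols $\gtrsim$ and $\asymp$ hide universal constants only.

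**Remark 1.** The condition on $C$ is a normalization. For a general $C$, rescaling the states multiplies $W_T$ and $D_T$ by $\|C\|_F^2$. The condition $\|A_t\|\le1$ is a real restriction, also made in [5]. It allows random walks and undamped oscillations, so the states can grow without bound while $W_T$ stays bounded.

We identify the observations with the formal series $Y=\sum_ty_tz^t$. For a series $G$, let $[G]_t$ be its coefficient of $z^t$, and let $P_tG$ be its truncation to degrees below $t$. Integrals without limits are averages over the unit circle, and $\|G\|_2^2=\sum_t\|[G]_t\|^2=\int\|G\|^2$.

Let $\mathcal H$ be the space of scalar series $\theta=\sum_{j\ge1}\theta_jz^j$ with real, square-summable coefficients. The filter $\theta$ predicts $y_t$ by $[\theta Y]_t$, which involves past observations only. Its loss on the first $t$ trials is
$$J_t(\theta)=\|P_t((1-\theta)Y)\|_2^2 .$$
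For an integer parameter $k$, define
$$\psi(s)=|s|+\frac1{\log k}\int_0^{|s|}\log\frac{1+kr}{1+r}\,dr,\qquad R(\theta)=\|\theta\|_2^2+\int\psi(\operatorname{Re}\theta).$$
The function $\psi$ is convex and 2-Lipschitz, and $|s|\le\psi(s)\le2|s|$.

> **Algorithm 1 (basic predictor, parameter $k$).** In trial $t$:
> 1. Choose $\theta^{(t)}\in\mathcal H$ minimizing $J_t(\theta)+L_tR(\theta)$ subject to $R(\theta)\le6/k$, where $L_t$ is this algorithm's own loss so far.
> 2. Predict $\hat y_t=[\theta^{(t)}Y]_t$.
>
> **Algorithm 2 (tracking predictor, parameters $k,n$).** Put $\tau=5nk$ and $\alpha=1-1/\tau$. Run Algorithm 1 on the sequence $\alpha^{-t/2}y_t$, and multiply its prediction in trial $t$ by $\alpha^{t/2}$.

The minimizer exists because the objective is continuous and convex, and the feasible set is a closed, bounded, convex subset of a Hilbert space.

### B. Relation to Minimax Adaptive Estimation

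With $D_T=0$ and $c_4=0$, inequality (2) is an energy-gain bound that is uniform over a set of models. Such bounds have been studied for finite sets [13], [14]. Infinite sets, and the determination of the smallest gain, are listed as open in [13]. Here the set is a continuum and the model moves within it.

Several ingredients of our method are known. Algorithm 1 follows a regularized leader [15]. The function $\psi$ resembles the entropy behind exponentiated gradient methods [16], and controlling a filter through the $\ell_1$ norm of its Fourier transform is the basis of structure-blind recovery [17]. The shift structure of least squares with zero initial data underlies fast adaptive filters [18]. Exponential forgetting is standard. The lower bound uses the logarithmic size of the largest periodogram ordinate of white noise [19].

The main new step is Lemma 1. It shows that the residual of the regularized leader cannot concentrate on a small set of frequencies. This fact replaces the usual bound on the observations.

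## II. Analysis

Throughout this section $k\ge15000$, and
$$\rho=\frac6k,\qquad \beta=\frac{13\log k}k,\qquad \eta=\frac{740\log k}k\le\frac12 .$$
Note that $\rho\le1$ and $\rho\le\beta/2$. A function on the circle is called *even* if it is invariant under $z\mapsto\bar z$.

**Lemma 1.** *Let $\lambda>0$. Suppose that $\theta$ minimizes $J_t+\lambda R$ over $\mathcal H$ and that $R(\theta)\le\rho$. Put $E=P_t((1-\theta)Y)$. Then every even measurable $\omega$ with $0\le\omega\le1$ and $\int\omega\le\beta$ satisfies*
$$\int\omega\|E\|^2\le\beta\big(\|E\|_2^2+5\lambda\big).$$

*Proof.* The Fejér means of $\omega$ satisfy the same hypotheses and converge to $\omega$ in $L^1$. Since $E$ is a polynomial, we may assume that $\omega$ is a trigonometric polynomial.

Put $\omega_0=\int\omega$. There is a polynomial $h\in\mathcal H$ with $\operatorname{Re}h=\omega-\omega_0$, and
$$\int|\operatorname{Re}h|\le2\beta,\qquad \|h\|_2^2=2\int(\omega-\omega_0)^2\le2\beta .$$
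Let $f=1-\theta$. For small $s>0$ put $\theta'=\theta+sfh\in\mathcal H$, so that $1-\theta'=(1-sh)f$. Then
$$J_t(\theta')=\|P_t((1-sh)E)\|_2^2\le\|(1-sh)E\|_2^2=J_t(\theta)-2s\int(\omega-\omega_0)\|E\|^2+O(s^2).$$
Since $\|f\|_2^2=1+\|\theta\|_2^2\le2$,
$$\|\theta'\|_2^2-\|\theta\|_2^2=\|(1-sh)f\|_2^2-\|f\|_2^2=-2s\int(\omega-\omega_0)|f|^2+O(s^2)\le4s\beta+O(s^2).$$
Since $\psi$ is 2-Lipschitz,
$$\int\big(\psi(\operatorname{Re}\theta')-\psi(\operatorname{Re}\theta)\big)\le2s\int|\operatorname{Re}(h-\theta h)|\le2s\big(2\beta+\sqrt{2\rho\beta}\big)\le6s\beta .$$
Using the minimality of $\theta$ and letting $s\to0$, we get $2\int(\omega-\omega_0)\|E\|^2\le10\lambda\beta$. The claim follows because $\omega_0\le\beta$. ∎

The next lemma shows that Algorithm 1 competes with every prediction-error filter of gain close to one, whatever its order.

**Lemma 2.** *Let $f$ be analytic in the unit disc, with real coefficients, $f(0)=1$ and $|f|^2\le1+2/k$. For every sequence and every $T$, Algorithm 1 satisfies*
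$$(1-\eta)L_T\le\|P_T(fY)\|_2^2 .$$

*Proof.* Let $F_t$ be the optimal value in step 1, and let $e_t=y_t-\hat y_t$. Using $\theta^{(t)}$ as a candidate in trial $t+1$ gives $F_{t+1}\le F_t+(1+\rho)\|e_t\|^2$. As $F_0=0$, it follows that $F_t\le2L_t$. We shall prove the reverse estimate
$$\|e_t\|^2\le(1+\rho+56\beta)(F_{t+1}-F_t). \tag{3}$$

If $L_t=0$, then by induction all earlier observations vanish. Hence $F_t=0$ and $F_{t+1}\ge\|y_t\|^2=\|e_t\|^2$, and (3) holds.

Assume now that $L_t>0$. Write $\theta=\theta^{(t)}$, $\theta^*=\theta^{(t+1)}$ and $\Delta=\theta^*-\theta$. Put
$$E=P_t((1-\theta)Y),\qquad E^*=P_t((1-\theta^*)Y),\qquad e_t^*=[(1-\theta^*)Y]_t .$$
Let $u=\operatorname{Re}\theta$ and $u^*=\operatorname{Re}\theta^*$, and define
$$\omega=\min\{1,\ (\log k)(1/k+|u|+|u^*|)\},\qquad I=\int\frac{(u^*-u)^2}{\omega}.$$
The function $\omega$ is even and bounded away from zero. Also $\int\omega\le(\log k)(1/k+2\rho)=\beta$.

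*Step 1: growth of the optimal value.* Since $R(0)<\rho$, the Lagrange multiplier theorem for convex programs [20, Sec. 8.3] applies. It gives $\lambda\ge L_t$ such that $\theta$ minimizes $\Phi=J_t+\lambda R$ over $\mathcal H$, with $\lambda=L_t$ unless $R(\theta)=\rho$. In particular, $(\lambda-L_t)(R(\theta^*)-R(\theta))\le0$. Together with $L_{t+1}\ge L_t$, this yields
$$F_{t+1}-F_t\ge\|e_t^*\|^2+\Phi(\theta^*)-\Phi(\theta).$$

Because $\|\theta\|_2^2=2\int u^2$, we can write $R(\theta)=\int(|u|+\varphi(u))$, where
$$\varphi''(s)=4+\frac1{\log k}\Big(\frac1{1/k+|s|}-\frac1{1+|s|}\Big)\ge3+\frac1{(\log k)(1/k+|s|)}.$$
At each point of the circle, $\varphi''\ge1/\omega$ on the interval between $u$ and $u^*$. Consequently
$$s\mapsto\Phi(\theta+s\Delta)-s^2\big(\|E^*-E\|_2^2+\lambda I/2\big)$$
is convex on $[0,1]$. Its right derivative at $0$ is nonnegative, since $\theta$ minimizes $\Phi$. Comparing $s=1$ with $s=0$ gives
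$$F_{t+1}-F_t\ge\|e_t^*\|^2+\|E^*-E\|_2^2+\lambda I/2. \tag{4}$$

*Step 2: stability of the prediction.* Computing the coefficient of $z^t$ in $(1-\theta)(1-\theta^*)Y$ in two ways gives
$$e_t+[(1-\theta^*)E]_t=e_t^*+[(1-\theta)E^*]_t .$$
Both $E$ and $E^*$ have degree below $t$, so
$$e_t=e_t^*-[\theta(E^*-E)]_t+[\Delta E]_t. \tag{5}$$
The middle term has norm at most $\sqrt\rho\,\|E^*-E\|_2$.

For the last term, observe that $z^{-t}E\bar\Delta$ has only negative Fourier modes. Therefore
$$[\Delta E]_t=\int z^{-t}E(\Delta+\bar\Delta)=2\int z^{-t}E\,(u^*-u).$$
We have $\|E\|_2^2\le F_t\le2\lambda$. The Cauchy–Schwarz inequality and Lemma 1 now give
$$\|[\Delta E]_t\|^2\le4I\int\omega\|E\|^2\le28\beta\lambda I .$$
Inserting both estimates in (5), we obtain
$$\|e_t\|\le\|e_t^*\|+\sqrt\rho\,\|E^*-E\|_2+\sqrt{56\beta}\,\sqrt{\lambda I/2}.$$
Another application of Cauchy–Schwarz, together with (4), proves (3).

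*Step 3: comparison with $f$.* Let $\theta_f=1-f$. Then $\|\theta_f\|_2^2=\|f\|_2^2-1\le2/k$. Moreover, $\operatorname{Re}\theta_f$ has mean zero and is at least $-1/k$, so $\int|\operatorname{Re}\theta_f|\le2/k$. Thus $R(\theta_f)\le\rho$, and $\theta_f$ is feasible. Summing (3) gives
$$(1-\rho-56\beta)L_T\le F_T\le\|P_T(fY)\|_2^2+\rho L_T .$$
Finally, $2\rho+56\beta\le\eta$. ∎

We now attach such a filter to each fixed model. For a detectable model with one output, it is the steady-state Kalman whitening filter [2].

**Lemma 3.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\|B\|\le\alpha^{-1/2}$, and let $\|C\|_F\le1$. There is an $f$ as in Lemma 2 such that, for all $T$ and all sequences $\{y_t\}$ and $\{x_t\}$ with $x_{-1}=0$,*
$$\|P_T(fY)\|_2^2\le\Big(1+\frac2k\Big)\sum_{t<T}\big(\|y_t-Cx_t\|^2+25nk^2\|x_t-Bx_{t-1}\|^2\big).$$

*Proof.* Put $q=n/\tau^2=1/(25nk^2)$, $a(z)=\det(I_n-zB)$ and $M(z)=C\operatorname{adj}(I_n-zB)$. Apply Lemma 5 of the Appendix to the vector formed by $a$ and the entries of $\sqrt q\,M$. It gives a real polynomial $g$, without zeros in the open disc, such that $|g|^2=|a|^2+q\|M\|_F^2$ on the circle.

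Since $\|\alpha B\|\le\sqrt\alpha<1$, the polynomial $a$ has no zeros in $|z|\le\alpha$. Hence $\int\log|a(\alpha z)|^2=0$. Using $M/a=\sum_jCB^jz^j$ and $\log(1+s)\le s$ in Lemma 5, we get
$$\log g(0)^2\le2n\log\frac1\alpha+q\sum_{j\ge0}\alpha^{2j}\|CB^j\|_F^2\le\frac{4n}\tau+q\tau=\frac1k .$$
Thus $g(0)^2\le1+2/k$.

The rational functions $a/g$ and $M/g$ are bounded on the circle and have no poles inside it, so they are analytic on the closed disc. Hence $f=g(0)a/g$ satisfies the hypotheses of Lemma 2.

Let $Z=\sum_{t<T}(y_t-Cx_t)z^t$ and $\Omega=\sum_{t<T}(x_t-Bx_{t-1})z^t$. Modulo $z^T$ we have $Y=Z+(M/a)\Omega$, and therefore $fY=g(0)(aZ+M\Omega)/g$. On the circle, Cauchy–Schwarz gives
$$\|aZ+M\Omega\|^2\le|g|^2\big(\|Z\|^2+\|\Omega\|^2/q\big).$$
Dividing by $|g|^2$ and integrating proves the claim. ∎

Lemma 2 holds for all horizons and all admissible filters at once. We can therefore use a different frozen model at each horizon and add up the resulting inequalities.

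**Theorem 1.** *For all $n,p\ge1$ and $k\ge15000$, and for every horizon, sequence and comparator, Algorithm 2 satisfies*
$$L_T\le\Big(1+1500\frac{\log k}k\Big)V_T+100\,nk^2\,W_T+5000\,n^3k^4\,D_T. \tag{6}$$

*Proof.* Put $\kappa=(1+2/k)/(1-\eta)$. Then $\kappa\le1+1500(\log k)/k\le2$.

Fix $s<T$. Apply Lemmas 2 and 3 with horizon $s+1$, observations $\alpha^{-t/2}y_t$, states $\alpha^{-t/2}x_t$ and $B=\alpha^{-1/2}A_s$. After multiplication by $\alpha^s$, this gives
$$\sum_{t\le s}\alpha^{s-t}\|y_t-\hat y_t\|^2\le\kappa\sum_{t\le s}\alpha^{s-t}\big(\|y_t-Cx_t\|^2+25nk^2\|x_t-A_sx_{t-1}\|^2\big). \tag{7}$$
With $X=\max_{t<T}\|x_t\|$, we have
$$\|x_t-A_sx_{t-1}\|^2\le2\|x_t-A_tx_{t-1}\|^2+2X^2\|A_s-A_t\|^2 .$$

Let $\pi_s=1-\alpha$ for $s<T-1$, and let $\pi_{T-1}=1$. Then $\sum_{s=t}^{T-1}\pi_s\alpha^{s-t}=1$ for each $t<T$. Multiply (7) by $\pi_s$ and sum over $s$. With the convention $A_s=A_{T-1}$ for $s\ge T$, we obtain
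$$L_T\le\kappa\Big(V_T+50nk^2W_T+50nk^2X^2\sum_{j\ge0}(1-\alpha)\alpha^j\sum_{t<T}\|A_{t+j}-A_t\|^2\Big).$$
By Cauchy–Schwarz, $X^2\sum_{t<T}\|A_{t+j}-A_t\|^2\le j^2D_T$. Also $\sum_j(1-\alpha)\alpha^jj^2\le2\tau^2=50n^2k^2$. This proves (6). ∎

## III. Lower Bound

A comparator can create a signal in two ways. It can pay for the signal with drift. It can also build up the signal slowly in unobserved coordinates, and then expose it by changing the model. In both cases the earlier outputs reveal nothing about the signal.

For an integer $N\ge1$, let $\phi_s=\frac\pi2\sigma(s/N)$. Here $\sigma(x)=3x^2-2x^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. The derivative $\sigma'$ is bounded by $3/2$ and is 6-Lipschitz. Hence
$$|\phi_s-\phi_{s-1}|\le\frac{3\pi}{4N},\qquad|\phi_s-2\phi_{s-1}+\phi_{s-2}|\le\frac{3\pi}{N^2}. \tag{8}$$
At most $N$ first differences and $N+1$ second differences are nonzero.

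We take $p=1$. For larger $p$, the other output coordinates are set to zero.

**Lemma 4.** *Let $w>0$ and $d\ge0$, and fix an integer $t_0\ge\max\{1,dN^3/w\}$. Let $U$ be an orthogonal $r\times r$ matrix with $2r\le n$, and let $\nu,\xi\in\mathbb R^r$ be unit vectors. Suppose that*
$$b^2\le\max\{wN/6,\ dN^3/180\}. \tag{9}$$
*Then there is a comparator with orthogonal models such that $W_T\le w$ and $D_T\le d$ for every $T$, and*
$$Cx_t=b\,\sin(\phi_s)\,\nu^\top U^s\xi,\qquad s=t-t_0 .$$

*Proof.* We work in $\mathbb R^2\otimes\mathbb R^r$, with $C=(1,0)\otimes\nu^\top$. Any remaining state coordinates are zero, and the models act on them as the identity.

If $b^2\le wN/6$, take $A_t=I_2\otimes U$ and $x_t=b(\sin\phi_s,0)^\top\otimes U^s\xi$. Then $D_T=0$, and (8) gives $W_T\le6b^2/N\le w$.

Otherwise $b^2\le dN^3/180$. Put $\delta_s=\phi_s-\phi_{s-1}$ and take
$$x_t=b\min\Big\{1,\frac{t+1}{t_0}\Big\}\begin{pmatrix}\sin\phi_s\\ \cos\phi_s\end{pmatrix}\otimes U^s\xi,\qquad A_t=\begin{pmatrix}\cos\delta_s&\sin\delta_s\\-\sin\delta_s&\cos\delta_s\end{pmatrix}\otimes U .$$
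Drift occurs only in the first $t_0$ trials, when the output is zero, and $W_T\le b^2/t_0\le w$. Since $\|A_t-A_{t-1}\|\le|\delta_s-\delta_{s-1}|$, (8) gives
$$D_T\le b^2\cdot2N\cdot\frac{9\pi^2}{N^4}\le d. \qquad ∎$$

Define, with $k$ ranging over integers,
$$\Psi(v,w,d)=\min_{k\ge3}\Big\{v\frac{\log k}k+nk^2w+n^3k^4d\Big\}.$$

**Theorem 2.** *For all $n\ge4$, $p\ge1$, $v,d\ge0$ and $w>0$, one has $\mathcal R(v,w,d)\asymp\Psi(v,w,d)$. Equivalently,*
$$\mathcal R(v,w,d)\asymp nw+n^3d+(nw)^{1/3}\Big(v\log\big(3+\tfrac v{nw}\big)\Big)^{2/3}+(n^3d)^{1/5}\Big(v\log\big(3+\tfrac v{n^3d}\big)\Big)^{4/5}, \tag{10}$$
*where the last term is zero if $d=0$. The lower bound also holds for the expected regret of randomized players. It uses only orthogonal models, which are constant in time when $d=0$.*

*Proof.* Proposition 1 of the Appendix shows that the two forms are equivalent.

For the upper bound, apply Theorem 1 with the minimizing $k$, or with $15000$ if that is larger. The latter choice decreases $(\log k)/k$ and increases the other two terms by a bounded factor.

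For the lower bound, let $k$ be the smallest integer $k\ge3$ such that
$$nk^2w+n^3k^4d\ge v\frac{\log k}k=:\Gamma .$$
We give a random sequence and comparator that always respect the budgets, and on which every player has expected regret $\gtrsim\Psi$.

*Case $k=3$.* Here $\Psi\le18nw+162n^3d$. Apply Lemma 4 with $r=N=\lfloor n/2\rfloor$ and with equality in (9). Let $U$ be the cyclic shift, let $\nu$ be a coordinate vector, and let $\xi=\pm\nu$ with a fair random sign.

Set $y_t=Cx_t$ and $T=t_0+N+1$, so that $V_T=0$. All observations vanish except the last, which is $\pm b$. Therefore
$$\mathbb E(L_T-V_T)\ge b^2\gtrsim nw+n^3d\gtrsim\Psi .$$

*Case $k>3$.* By the minimality of $k$,
$$\Psi\le2v\frac{\log(k-1)}{k-1}\le3\Gamma .$$
Put $m=\lfloor n/4\rfloor$, $N=2mk+1$ and $T=t_0+2N$. The first $t_0+N$ observations are zero. The last $N$ form the vector $\zeta=\sqrt v\,\gamma/\|\gamma\|$, where $\gamma$ is standard Gaussian in $\mathbb R^N$. Each coordinate of $\zeta$ is symmetric given the earlier ones. Hence every player has $\mathbb EL_T\ge v$.

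For $1\le j\le mk$, let $\Pi_j$ be the orthogonal projection of $\mathbb R^N$ onto the sinusoids of frequency $2\pi j/N$. These planes are mutually orthogonal. Divide the frequencies into $m$ groups of size $k$. In each group select the $j$ that maximizes $\|\Pi_j\zeta\|$, and let $\Pi$ be the sum of the selected projections.

The variables $\|\Pi_j\gamma\|^2$ are independent and exponential with mean 2. The maximum in a group exceeds $2\log k$ with probability $1-(1-1/k)^k>1/2$. So, with probability at least $1/2$, this happens in at least half of the groups, and then $\|\Pi\gamma\|^2\ge m\log k$. By Markov's inequality, $\|\gamma\|^2\le4N\le12mk$ with probability at least $3/4$. Thus the event
$$\mathcal G=\{\|\Pi\zeta\|^2\ge\Gamma/12\}$$
has probability at least $1/4$.

Outside $\mathcal G$, use zero states and a constant orthogonal model. Then $V_T=v$ and $W_T=D_T=0$.

On $\mathcal G$, let $U$ be the direct sum of the $m$ plane rotations with the selected frequencies, and let $\nu=m^{-1/2}(1,0,\dots,1,0)^\top$. The map
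$$\xi\mapsto(\nu^\top U^s\xi)_{0\le s<N}$$
is $\sqrt{N/(2m)}$ times an isometry of $\mathbb R^{2m}$ onto the range of $\Pi$. Choose the unit vector $\xi$ whose image is a positive multiple of $\Pi\zeta$. Put $\mu=\sqrt{\Gamma/23040}$ and $b=\mu\sqrt{2m/N}$.

Since $N\ge nk/4$,
$$k\max\Big\{\frac{wN}6,\frac{dN^3}{180}\Big\}\ge\max\Big\{\frac{nk^2w}{24},\frac{n^3k^4d}{11520}\Big\}\ge\mu^2\ge kb^2 .$$
Thus (9) holds, and Lemma 4 supplies a comparator.

As $U^N$ is the identity, the last $N$ outputs of this comparator form the vector $\mu\Pi\zeta/\|\Pi\zeta\|$. Its earlier outputs have total energy at most $\mu^2$. On $\mathcal G$ we have $\|\Pi\zeta\|\ge2\mu$, and so
$$V_T\le\mu^2+\big(v-2\mu\|\Pi\zeta\|+\mu^2\big)\le v-2\mu^2 .$$
It follows that $\mathbb E(L_T-V_T)\ge\mu^2/2\gtrsim\Psi$. ∎

**Remark 2.** In each case $C$ can be taken to be deterministic, so revealing it does not help the player.

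**Remark 3.** The state amplitude cannot be dropped from $D_T$. In the first case, fix $w$ and let $d\to\infty$. Then $V_T=0$, while $W_T$ and $\sum_t\|A_t-A_{t-1}\|^2$ remain bounded. Yet the expected loss of every player tends to infinity.

## IV. Comparison with the Known-Model Setting

To compare our results with (1), we convert Theorem 2 into a description of all bounds of the form (2).

**Corollary 1.** *There are universal constants $K,c>0$ with the following property. Let $n\ge4$, $0<\epsilon\le1$ and $\Lambda=\epsilon^{-1}\log(3/\epsilon)$.*

1. *Bound (2) is attainable with $c_2=Kn\Lambda^2$, $c_3=Kn^3\Lambda^4$ and $c_4=0$.*
2. *If any player attains (2), with any finite $c_4$, then $c_2\ge cn\Lambda^2$ and $c_3\ge cn^3\Lambda^4$.*

*Proof.* For the first part, apply Theorem 1 with $k$ a sufficiently large constant multiple of $\Lambda$, rounded up.

For the second part, Theorem 2 gives a universal $c_*>0$ such that
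$$c_*\Psi(v,w,d)\le\epsilon v+c_2w+c_3d+c_4 .$$
Since $\Psi$ is homogeneous of degree one, scaling up the budgets removes $c_4$. Taking $v=0$, and then $d=0$ or $w\to0$, gives $c_2\gtrsim n$ and $c_3\gtrsim n^3$. This settles the case in which $\epsilon$ exceeds a universal constant.

For smaller $\epsilon$, let $k\ge3$ be the largest integer with $c_*(\log k)/k\ge2\epsilon$. Then $k\asymp\Lambda$. Take any $w>0$ and $d\ge0$ with $nk^2w+n^3k^4d=(\log k)/k$. In the definition of $\Psi$, the first term decreases with the integer and the others increase. Hence $\Psi(1,w,d)\ge(\log k)/k$, and therefore
$$c_2w+c_3d\ge\frac{c_*}2\big(nk^2w+n^3k^4d\big).$$
Taking $d=0$, and then letting $w\to0$, proves the two inequalities. ∎

**Remark 4.** If $C$ and one fixed nonexpansive model are given, the filter of Lemma 3 is itself a predictor. It attains the leading constant $1+\epsilon$ with $c_2=O(n/\epsilon^2)$. The lower bound on $c_2$ in Corollary 1 uses constant models only. The additional factor $\log^2(3/\epsilon)$ is thus caused by not knowing the model. Letting the model vary does not increase the order of $c_2$ any further.

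**Remark 5.** No stable steady-state KF satisfies (2) when $n\ge2$. Its error transfer function is nonzero at some frequency. A sinusoid of that frequency has $V_T=D_T=0$ and bounded $W_T$, but causes a loss that grows linearly in $T$. By contrast, Theorem 2 shows that, for $n\ge4$, regret $o(v)$ is attainable exactly when $nw+n^3d=o(v)$.

## V. Conclusion and Future Works

For nonexpansive models and squared model variation, we have answered the question of [1] on tracking the best sequence of models. For $n\ge4$ the upper and lower bounds agree up to universal constants. Apart from logarithms and linear terms, state drift costs $v^{2/3}(nw)^{1/3}$ and model variation costs $v^{4/5}(n^3d)^{1/5}$.

Three limitations remain. The parameter $k$ is tuned to $\epsilon$ or to the budgets. Each trial requires solving a convex program in $\mathcal H$, and we make no claim about running time. Finally, models of norm greater than one, such as chains of integrators, are not covered. It would be interesting to find the corresponding exponents for those models, and a recursive filter that attains (6).

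## Appendix

**Lemma 5.** *Let $H\not\equiv0$ be a vector of real polynomials of degree at most $n$, and let $0<\alpha<1$. There is a real polynomial $g$, without zeros in $|z|<1$, such that $|g|=\|H\|$ on the unit circle and*
$$\log g(0)^2\le2n\log\frac1\alpha+\int\log\|H(\alpha z)\|^2 .$$

*Proof.* The Fejér–Riesz theorem, applied to the even nonnegative trigonometric polynomial $\|H\|^2$, gives $g$. Jensen's formula gives $\log g(0)^2=\int\log\|H\|^2$. Since $z^nH(1/z)$ is a vector of polynomials, the function $\log\|z^nH(1/z)\|^2$ is subharmonic. Its mean on $|z|=1$ is therefore at most its mean on $|z|=1/\alpha$. This is the stated inequality. ∎

**Proposition 1.** *For $w>0$, the function $\Psi(v,w,d)$ has the order of the right side of (10).*

*Proof.* For $j\in\{2,4\}$ and $a>0$, put
$$\Psi_j(a)=\min_{k\ge3}\Big\{v\frac{\log k}k+ak^j\Big\}.$$
If $d=0$, then $\Psi=\Psi_2(nw)$. Otherwise $\Psi$ lies between the maximum and the sum of $\Psi_2(nw)$ and $\Psi_4(n^3d)$. For the upper estimate, use the smaller of the two minimizers.

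If $v\le3a$, then $\Psi_j(a)\asymp a$. If $v>3a$, choose an integer $k\ge3$ of order $((v/a)\log(v/a))^{1/(j+1)}$. Both terms then have order
$$a^{1/(j+1)}\big(v\log(v/a)\big)^{j/(j+1)} .$$
One term decreases in $k$ and the other increases, so the minimum has this order too. Combining the two ranges gives (10). ∎
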